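# Effective width and memory of infinitely deep random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a linear readout can still learn from a frozen random network of proportional width when the network is arbitrarily deep. For tanh layers of width $k$ and weight variance $\Delta/k$, we find that the network acts as if it had $(1-\Delta^2)_+k$ neurons. First, we compute the fraction of the input that is linearly decodable from the last layer, with an error that vanishes uniformly over all depths. This fraction has a positive limit for $\Delta<1$, decays like $\log L/L$ in the depth $L$ at the edge of chaos $\Delta=1$, and decays exponentially beyond it. The proof rests on a data-processing inequality for linear readouts, valid for arbitrary feature maps. Second, we determine the large-depth learning curves of ridge regression. They have a threshold at $(1-\Delta^2)k$ samples, although no layer has that width.

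## 1 Introduction

In the deep random features (dRF) model, the hidden layers of a network keep their random initial values and only the readout is trained. Schröder, Cui, Dmitriev and Loureiro [1] argue that, at fixed depth and proportional width, such a network behaves like a linear network in which every layer adds noise. They also observe that for tanh this noise gets weaker with depth.

This suggests a question that, to our knowledge, has not been asked. *If the noise dies out, does some part of the input survive all the layers, and how many neurons are needed to read it?* The size of the noise does not settle the matter. A long product of random matrices shrinks most directions exponentially, so even a very weak late noise can erase them.

Our **main contributions** are the following.

- In Section 3 we give a formula for the linearly decodable fraction of the input, which we call the memory. It holds for the nonlinear network **uniformly in the depth** (Theorem 3.1). The depth may grow arbitrarily fast with the width.
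- We show that the memory has a phase transition at infinite depth (Theorem 3.2). For tanh and $\Delta<1$, a fraction $1-\Delta^2$ of the last layer holds all of it, and no smaller fraction does. At the edge of chaos it vanishes, at a rate that we find with its exact constant.
- We prove that no map applied after a random rotation improves on a random linear projection with as many outputs (Theorem 3.3). In particular, later layers cannot remove the noise of earlier ones, although that noise is a deterministic function of the input.
- In Section 4 we compute the infinite-depth test error of optimally tuned ridge regression, and the number of samples at which learning starts. We also locate the sample size below which the ridgeless error diverges with depth.

### Related work

*Deep random features* have been analysed at fixed depth. Their spectra were obtained in [1, 4], and their test errors studied in [1, 2, 5]. The linearized covariance was proposed in [1, 3] and is stated as a conjecture for general depth in [2]. We prove the version we need in Appendix A. For linear activations, the dependence on depth is known [6], and the spectrum has been found in a joint limit of large depth and dimension [7]. Such networks have no effective noise, so the transition found here is absent.

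*Signal propagation* theory identifies the ordered, critical and chaotic phases by following finitely many inputs [8, 9], with corrections governed by the ratio of depth to width [10]. It singles out the edge of chaos as the point where signals travel furthest. Our criterion involves an extensive number of directions, and it selects the ordered phase.

*Memory capacity* was introduced for recurrent networks in [11] and studied near the onset of chaos in [12]. We use the same quantity for a feedforward network, where it is the score of a linear probe [13]. Symmetry and dimension arguments give approximation lower bounds for random features of isotropic data [14, 15]. Theorem 3.3 follows that idea, but its input is neither isotropic nor Gaussian.

*Products of random matrices* with additive noise appear as relay networks [16], matrix Kesten recursions [17] and free perpetuities [18]. The noise in these models has a prescribed level, whereas here the network generates it.

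## 2 Setting & preliminaries

Let $x\sim\mathcal N(0,I_d)$ and
$$h_0=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1})\in\mathbb R^k .$$
The weight matrices are independent, with i.i.d. centred Gaussian entries. The variance is $\Delta_1/d$ for $W_1\in\mathbb R^{k\times d}$, and $\Delta_\ell/k=\Delta/k$ for $W_\ell\in\mathbb R^{k\times k}$, $\ell\ge2$. The constants $\Delta_1,\Delta>0$ are fixed, and $d\to\infty$ with $k/d\to\gamma\in(0,\infty)$. The following assumption is in force throughout.

**Assumption 2.1.** The activation $\sigma$ is odd, bounded, nondecreasing, and concave on $[0,\infty)$. For some odd $q\ge3$ and $c_\sigma>0$, we have $t-\sigma(t)\sim c_\sigma t^q$ as $t\to0$.

Hence $\sigma$ is 1-Lipschitz, vanishes only at $0$, and satisfies $|\sigma(t)-t|\le C|t|^q$. The functions $\tanh$, $\arctan$ and $\operatorname{erf}(\sqrt\pi\,t/2)$ all have $q=3$.

The **memory** of a feature vector $f=f(x)$ is
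$$\mathcal M(f)=1-\frac1d\min_\Gamma \mathbf E_x|x-\Gamma f|^2\in[0,1],$$
where $\Gamma$ ranges over matrices. Equivalently, $1-\mathcal M(f)$ is the error of the best readout of $f$, averaged over linear targets of unit variance. For $s\in(0,1]$, let $\mathcal M_L(s)$ be the memory of the first $\lfloor sk\rfloor$ coordinates of $h_L$. It is a function of the weights.

### 2.1 Background on the noisy linear network

For $r>0$ and $Z\sim\mathcal N(0,1)$, put
$$v(r)=\mathbf E\,\sigma(\sqrt rZ)^2,\qquad \kappa(r)=\mathbf E\,\sigma'(\sqrt rZ),\qquad \tau(r)=v(r)-r\kappa(r)^2>0 .$$
Let $r_1=\Delta_1$, $r_{\ell+1}=\Delta v(r_\ell)$, $\kappa_\ell=\kappa(r_\ell)$ and $\tau_\ell=\tau(r_\ell)$. The equivalent network of [1] replaces layer $\ell$ by $h\mapsto\kappa_\ell W_\ell h$ plus white noise of variance $\tau_\ell$. Define
$$S_\ell=\prod_{j\le\ell}\Delta_j\kappa_j^2,\qquad b_\ell=\frac{\tau_\ell}{S_\ell},\qquad A_\ell=1+\sum_{j\le\ell}b_j,\qquad A=\lim_{\ell\to\infty}A_\ell .$$
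Thus $S_\ell$ is the signal variance at layer $\ell$, and $b_\ell$ is the new noise in units of the signal.

### 2.2 Notation

$\mathbf E_x$ averages over the input at fixed weights, and $\mathbf E$ averages over everything. A prime on a function of $x$ denotes its value at an independent input $x'$. On a function of a scalar it denotes the derivative. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $a\asymp b$ when $a/b$ stays between two positive constants.

## 3 Memory at arbitrary depth

### 3.1 A formula that is uniform in the depth

For $m\in[0,1)$, run the recursion
$$u_0=\frac m\gamma,\quad t_0=\frac{m}{\gamma(1-m)},\qquad u_\ell=u_{\ell-1}+b_\ell t_{\ell-1},\quad t_\ell=\frac{t_{\ell-1}}{1-u_\ell},\tag{1}$$
stopping at the first $\ell\ge1$ with $u_\ell\ge1$. On its interval of definition, $u_L(m)$ increases continuously from $0$ to $\infty$. For $s\in[0,1]$, let $m_L(s)$ be the solution of $u_L(m)=s$. It decreases with $L$, and we call its limit $m_\infty(s)$.

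**Theorem 3.1 (Memory at every depth).** For every $s\in(0,1]$,
$$\lim_{d\to\infty}\ \sup_{L\ge1}\ \mathbf E\,\big|\mathcal M_L(s)-m_L(s)\big|=0 .$$
In particular, $\mathcal M_L(s)\to m_\infty(s)$ in probability whenever $d,L\to\infty$, at any relative rate.

Define the **effective width fraction**
$$s_*=(1-\Delta^{q-1})_+ .$$

**Theorem 3.2 (Three phases).** The constant $A$ is finite if and only if $\Delta\le1$.

(a) If $\Delta<1$, then $m_\infty$ is continuous, strictly increasing on $[0,s_*]$, and constant on $[s_*,1]$. Moreover
$$0<m_\infty(1)<\min(1,\gamma s_*/A),\qquad \lim_{\Delta_1\to0}m_\infty(1)=\min(1,\gamma s_*).$$

(b) If $\Delta=1$, then for every $s\in(0,1]$,
$$m_L(s)\sim\frac\gamma A\,\frac{\log L}{L}\qquad(L\to\infty).$$

(c) If $\Delta>1$, then $m_L(s)\asymp1/A_L=(\Delta\kappa(r_*)^2)^{L+o(L)}$ for every $s\in(0,1]$. Here $r_*$ is the positive fixed point of $\Delta v$, and $\Delta\kappa(r_*)^2<1$.

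The fraction $s_*$ does not depend on $\gamma$ or on the input scale $\Delta_1$, and it depends on $\sigma$ only through $q$. At fixed depth, letting $\Delta_1\to0$ makes the network linear, and its memory tends to $\min(1,\gamma)$. By (a), the same limit at infinite depth gives the memory of a linear network of width $s_*k$.

The error in Theorem 3.1 is additive. The rates in (b) and (c) therefore describe the network when $d\to\infty$ first.

### 3.2 A data-processing inequality for linear readouts

Processing can increase the memory. For example, applying $\tanh^{-1}$ removes all the noise of the first layer. The next theorem shows that this is impossible for a map that does not know the basis of its input.

**Theorem 3.3.** Let $K\ge1$ and $k/K\le d\le Kk$. Let $h:\mathbb R^d\to\mathbb R^k$ be odd, $K$-Lipschitz and almost surely nonzero, with $\mathbf E_xhh^\top\succeq I/K$. Let $U$ be Haar distributed on $O(k)$. Then for every bounded measurable $F:\mathbb R^k\to\mathbb R^p$,
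$$\mathbf E_U\,\mathcal M\big(F(Uh)\big)\le\mathbf E_U\,\mathcal M(\Pi Uh)+C_K\,p^{1/2}k^{-3/4},$$
where $\Pi$ keeps the first $\min(p,k)$ coordinates.

The constant does not depend on $F$. We can thus take $F$ to be any number of further layers, however ill-conditioned their output. Theorems 3.3, 3.2 and 3.1 are proved in Appendices B, C and D respectively.

## 4 Test error at large depth

Take $n$ independent samples, with $n/d\to\alpha>0$ and labels $y=\theta_\star^\top x+\varsigma\zeta$. Here $\theta_\star$ is uniform on the unit sphere, $\zeta\sim\mathcal N(0,1)$ is independent noise, and $\varsigma\ge0$. The readout minimizes
$$\sum_{\mu=1}^n\big(y^\mu-\theta^\top h_L(x^\mu)/\sqrt k\big)^2+\lambda|\theta|^2 .$$
For fixed $L$ and $\lambda>0$, its squared test error, averaged over the label noise, converges in probability to a limit $\epsilon_L(\alpha,\lambda)$ given in (E.1). The zero predictor has error $1+\varsigma^2$. In this section $d\to\infty$ is taken before $L\to\infty$.

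**Theorem 4.1 (Learning curves).**

(a) With optimal regularization,
$$\lim_{L\to\infty}\inf_{\lambda>0}\epsilon_L(\alpha,\lambda)=\inf_{0\le s\le s_*,\ s<\alpha/\gamma}\ \frac{1+\varsigma^2-m_\infty(s)}{1-\gamma s/\alpha}.$$
This is smaller than $1+\varsigma^2$ if and only if $\Delta<1$ and $\alpha>(1+\varsigma^2)A$.

(b) As $L\to\infty$, the ridgeless error satisfies $\epsilon_L(\alpha,0^+)\asymp L$ if $\alpha<\gamma s_*$. It stays bounded if $\alpha>\gamma s_*$ and $\alpha\ne\gamma$.

The ratio in (a) has the classical form of the error of least squares on $sk$ features. At infinite depth, tuning the ridge thus amounts to choosing a number of neurons, up to the effective width. Part (b) adds a third distinguished sample size, $\alpha=\gamma s_*$, to the peaks at $\alpha=1$ and $\alpha=\gamma$ discussed in [1]. The proof is in Appendix E.

## 5 Depth-induced effective width

This section is informal and is not used in the proofs.

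In a long product of our weight matrices, the squared singular value of rank $sk$ is multiplied by $\Delta(1-s)$ per layer. This is Newman's law [19]. For $\Delta<1$, the pre-activations at layer $\ell$ have variance of order $\Delta^\ell$, so the nonlinearity injects noise of variance of order $\Delta^{q\ell}$. A direction survives when it shrinks more slowly than the noise:
$$\Delta(1-s)>\Delta^q,\qquad\text{that is,}\qquad s<s_* .$$
The same comparison, between one contraction rate and a power of the slowest one, rules out resonances in the linearization of contracting maps [20].

At $\Delta=1$ the noise $b_\ell\asymp\ell^{-2}$ is summable, so each neuron keeps a positive signal-to-noise ratio forever. A polynomially small noise nevertheless overtakes every direction that shrinks at a fixed exponential rate. Only about $k\log L/L$ directions shrink slowly enough to reach layer $L$.

Survival in the ordered phase has a cost. The features are exponentially small in $L$, so the readout weights are exponentially large, and our results assume exact arithmetic.

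## 6 Conclusion

An arbitrarily deep random network retains an extensive amount of linearly decodable information exactly when $\Delta<1$. That information is carried by $(1-\Delta^{q-1})k$ neurons, and the same number governs the learning curves. We have treated odd activations without biases, on isotropic inputs. Networks with biases, and a version of Theorem 4.1 that is uniform in the depth, remain open.

## Appendix A. Fixed depth

### A.1 Concentration

Call a vector $y(x)$ *regular* if it is odd and $O(1)$-Lipschitz. By Gaussian concentration, its unit projections and $|y|-\mathbf E_x|y|$ are uniformly sub-Gaussian. For regular $y,z$ and any scalar $f\in L^2$,
$$\|y^\top y'\|_{L^j}\le C_j\sqrt k,\qquad \|\operatorname{Cov}_x(f,yz^\top)\|_F\le C\|f\|_{L^2}.\tag{A.1}$$
The first bound follows by conditioning on $y'$. The second is dual to $\operatorname{Var}_x(y^\top Bz)\le C\|B\|_F^2$, which follows from the Gaussian Poincaré inequality.

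Suppose $h$ is regular and a.s. nonzero, with $\mathbf E_x|h|^2\asymp k$. Outside an event of probability $e^{-ck}$, the vector $\bar h=\sqrt k\,h/|h|$ equals the regular vector $\sqrt k\,h/\max(|h|,c\sqrt k)$. So (A.1) also holds with $\bar h$ in place of $y$ or $z$. In particular, the cosine $\chi=\bar h^\top\bar h'/k$ satisfies $\|\chi\|_{L^j}\le C_j/\sqrt k$.

We also use Mehler's bound. If standard Gaussians $Z,Z'$ have correlation $\chi$, and $f$ has no Hermite component of degree below $j$, then $|\mathbf Ef(Z)g(Z')|\le|\chi|^j\|f\|_{L^2}\|g\|_{L^2}$.

### A.2 Linearization

Let $\Omega_\ell=\mathbf E_xh_\ell h_\ell^\top$ and $\Phi_\ell=\mathbf E_xh_\ell x^\top$. Following [1, 3], start from $I_d$ and set
$$\Omega^{\rm lin}_\ell=\kappa_\ell^2W_\ell\Omega^{\rm lin}_{\ell-1}W_\ell^\top+\tau_\ell I,\qquad\Phi^{\rm lin}_\ell=\kappa_\ell W_\ell\Phi^{\rm lin}_{\ell-1}.$$

**Lemma A.1.** For fixed $\ell$, $\|\Omega_\ell-\Omega_\ell^{\rm lin}\|+\|\Phi_\ell-\Phi_\ell^{\rm lin}\|\to0$ in probability.

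*Proof.* We use induction and condition on the earlier layers. Write $h=h_{\ell-1}$. With probability tending to one the weights have bounded norm, so $y=(x,h)$ is regular. Put $\rho(x)=\Delta_\ell|h|^2/\dim h$. The law of large numbers gives $k^{-1}\operatorname{tr}\Omega_j^{\rm lin}\to v(r_j)$. By the induction hypothesis and concentration, $\rho\to r_\ell$ in every $L^j$.

For the rows $w_i$ of $W_\ell$, define
$$\xi_i(x)=\sigma(w_i^\top h)-\kappa(\rho)\,w_i^\top h .$$
These are i.i.d. random elements of $L^2$, and $w_i\mapsto\xi_i$ is $O(1)$-Lipschitz. At fixed $x$, $\xi_i$ is an odd function of the Gaussian $w_i^\top h$ with no linear component. By Mehler's bound, the kernel $\mathcal K(x,x')=\mathbf E_w\xi_i(x)\xi_i(x')$ satisfies $|\mathcal K|\le\sqrt{\rho\rho'}\,|\chi|^3$. Hence $\|\mathcal K\|_{\rm HS}\le Ck^{-3/2}$, and
$$\mathbf E_W\sum_{i\ne j}(\mathbf E_x\xi_i\xi_j)^2\le k^2\|\mathcal K\|_{\rm HS}^2\le C/k .$$
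By concentration in $w_i$, all diagonal entries $\mathbf E_x\xi_i^2$ are within $o(1)$ of $\mathbf E_x\tau(\rho)\to\tau_\ell$. Thus $\|\mathbf E_x\xi\xi^\top-\tau_\ell I\|\to0$.

The vectors $a_i=\mathbf E_x\xi_iy$ are i.i.d. Their second moment matrix $\Sigma$ satisfies $\|\Sigma\|\le C\|\mathcal K\|_{\rm HS}$ and $\operatorname{tr}\Sigma=\mathbf E_{x,x'}[\mathcal K\,y^\top y']\le C/k$. Concentration then gives $\mathbf E_W|a_i|^4\le C/k^2$. Therefore
$$\mathbf E_W\|\mathbf E_x\xi y^\top\|^4\le\mathbf E_W\sum_{i,j}(a_i^\top a_j)^2\le\frac Ck+k^2\|\Sigma\|\operatorname{tr}\Sigma\le\frac C{\sqrt k}.$$

Finally, $h_\ell=\kappa_\ell W_\ell h+\xi+(\kappa(\rho)-\kappa_\ell)W_\ell h$. The second moment matrix of the last term has norm at most $C\|\kappa(\rho)-\kappa_\ell\|_{L^4}^2\to0$. Expanding $\Omega_\ell$ and $\Phi_\ell$ closes the induction. ∎

### A.3 Derivation of the recursion

**Proposition A.2.** Fix $L\ge1$. The following limits hold in probability.

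(i) If $0<m<m_L(1)$ and $c=S_L/t_L(m)$, then
$$\tfrac1d\operatorname{tr}\Phi_L^\top(\Omega_L+c)^{-1}\Phi_L\to m,\qquad\tfrac1k\operatorname{tr}\Omega_L(\Omega_L+c)^{-1}\to u_L(m).$$

(ii) Let $\Pi$ have $\lfloor sk\rfloor$ orthonormal rows and be independent of $W_1,\dots,W_L$. Then $\mathcal M(\Pi h_L)\to m_L(s)$, uniformly in the law of $\Pi$.

*Proof.* We use the standard deterministic equivalent [21]. Let $G\in\mathbb R^{p\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $p\asymp N$. Let $\Omega\succeq0$ and $\Theta$ be deterministic and bounded in norm. If $c>0$ and $c\,(p-\operatorname{tr}\Omega(\Omega+c)^{-1})/N\to\tilde c>0$, then
$$\tfrac1N\operatorname{tr}\Theta\big[\tilde c\,(\Omega^{1/2}G^\top G\Omega^{1/2}+\tilde c)^{-1}-c\,(\Omega+c)^{-1}\big]\to0 .$$
Suppose $\Omega^{-1}$ and $\Psi$ are also bounded. The choices $\Theta=\Omega^{-1/2}\Psi\Omega^{-1/2}$ and $\Theta=I$ give
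$$\tfrac1N\operatorname{tr}\Psi\big[G^\top(G\Omega G^\top+\tilde c)^{-1}G-(\Omega+c)^{-1}\big]\to0,\qquad\tfrac1N\operatorname{tr}(G\Omega G^\top+\tilde c)^{-1}\to\tfrac1c.\tag{A.2}$$

By Lemma A.1 and $\Omega_L^{\rm lin}\succeq\tau_LI$, it suffices to treat the linearized matrices. Put $\tilde\Omega_\ell=\Omega_\ell^{\rm lin}/S_\ell$, $\Psi_\ell=\Phi_\ell^{\rm lin}\Phi_\ell^{{\rm lin}\top}/S_\ell$ and $G_\ell=W_\ell/\sqrt{\Delta_\ell}$. Then
$$\tilde\Omega_\ell=G_\ell\tilde\Omega_{\ell-1}G_\ell^\top+b_\ell I,\qquad\Psi_\ell=G_\ell\Psi_{\ell-1}G_\ell^\top .$$
Let $c_0=(1-m)/m$ and $c_\ell=1/t_\ell$ for $\ell\ge1$. We claim that, while $u_\ell<1$,
$$\tfrac1d\operatorname{tr}\Psi_\ell(\tilde\Omega_\ell+c_\ell)^{-1}\to m,\qquad\tfrac1k\operatorname{tr}\tilde\Omega_\ell(\tilde\Omega_\ell+c_\ell)^{-1}\to u_\ell .$$
This is immediate for $\ell=0$. For the induction step, apply (A.2) with $c=c_{\ell-1}$ and $N=\dim h_{\ell-1}$. Since $N/(kc_{\ell-1})\to t_{\ell-1}$, we have $\tilde c=(\lim p/k-u_{\ell-1})/t_{\ell-1}$. For $p=k$ this equals $b_\ell+c_\ell$. The first limit is therefore preserved, and the second equals $1-c_\ell t_{\ell-1}=u_\ell$. This proves (i).

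For (ii), take $m=m_L(s)$ and use the Gaussian matrix $\Pi G_L$ in the last step. Then $\tilde c=(s-u_{L-1})/t_{L-1}=b_L$, so the first trace in (A.2) gives the unregularized memory. Neither the law of $\Pi G_L$ nor the error in Lemma A.1 depends on $\Pi$. ∎

## Appendix B. Proof of the data-processing inequality

Constants in this appendix depend only on $K$. We may assume that $k$ is large and $p\le k^{3/2}$. Write $R=|h|$ and $y=(x,h)$. Let $\mu$ be the law of $Uh$ when both $U$ and $x$ are random.

**Lemma B.1.** There are $c_0\in(0,1)$ and probability measures $\mu_U\ge c_0\mu$ such that the following holds for every $f\in L^2(\mu)$.

(a) If $f$ is odd, there is a deterministic $\lambda_f\in\mathbb R^k$ with
$$\mathbf E_U\big|\mathbf E_x[(f(Uh)-\lambda_f^\top Uh)\,y]\big|^2\le Ck^{-1}\|f\|_{L^2(\mu)}^2 .$$

(b) If $f$ is even, then
$$\mathbf E_U\Big(\mathbf E_xf(Uh)-\int f\,d\mu_U\Big)^2\le Ck^{-2}\|f\|^2_{L^2(\mu)} .$$

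*Proof.* Normalize $\|f\|_{L^2(\mu)}=1$. Expand $f(R\omega)=\sum_jf_j(R,\omega)$ in spherical harmonics of the unit vector $\omega$. Schur orthogonality gives
$$\mathbf E_Uf_i(R,U\omega)f_j(R',U\omega')=\delta_{ij}P_j(\omega^\top\omega')\,\langle f_j(R,\cdot),f_j(R',\cdot)\rangle,$$
where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$.

Laplace's formula reads $P_j(t)=\mathbf E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, with $\zeta$ a coordinate of a uniform point of $S^{k-2}$. The base has squared modulus at most $\min(1,t^2+\zeta^2)$. Hence $|P_j(t)|\le C(|t|+k^{-1/2})^{j_0}$ for all $j\ge j_0$, where $j_0\in\{3,4\}$. By Cauchy–Schwarz, for any random triple $(a,R,\omega)$ in which $R$ has the law of $|h|$,
$$\mathbf E_U\big|\mathbf E_{a,R,\omega}[a\,f_{\ge j_0}(R,U\omega)]\big|^2\le C\,\big\|a^\top a'\,(|\omega^\top\omega'|+k^{-1/2})^{j_0}\big\|_{L^2}.\tag{B.1}$$

(a) Take $a=y$, $\omega=h/R$ and $j_0=3$. By (A.1), the degrees $j\ge3$ contribute at most $C/k$.

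Write $f_1(R,\omega)=\sqrt k\,\phi(R)^\top\omega$, so that $\mathbf E_x|\phi|^2\le1$. Set $\lambda_f=\sqrt k\,\mathbf E_x\phi/\mathbf E_xR$. The remaining term of degree one is $\tilde\phi^\top U\bar h$, where $\tilde\phi=\phi-R\,\mathbf E_x\phi/\mathbf E_xR$. This vector is centred and has bounded second moment. So (A.1) gives
$$\mathbf E_U\big|\mathbf E_x(\tilde\phi^\top U\bar h)\,y\big|^2=\frac1k\sum_i\|\operatorname{Cov}_x(\tilde\phi_i,\bar hy^\top)\|_F^2\le\frac Ck .$$

(b) Let $\Sigma=\mathbf E_x\bar h\bar h^\top/k$. Since $R^2\asymp k$ outside an exponentially rare event, $c_0I/k\preceq\Sigma\preceq CI/k$ for some $c_0\in(0,1/2]$. The matrix $(\Sigma-c_0I/k)/(1-c_0)$ is positive semidefinite with trace one. Let $(\pi_i,e_i)$ be its eigenpairs.

Define a unit vector $\omega$, independent of $R$, as follows. With probability $c_0$ it is uniform on the sphere. Otherwise it equals $\sum_i\pm\sqrt{\pi_i}\,e_i$ with independent fair signs. Then $\mathbf E\omega\omega^\top=\Sigma$, and $\|\omega^\top\omega'\|_{L^8}\le C/\sqrt k$ by Khintchine's inequality. Let $\mu_U$ be the law of $RU\omega$ at fixed $U$. The uniform component gives $\mu_U\ge c_0\mu$.

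In the difference of the two integrals, degree zero cancels. By (B.1) with $a=1$, the degrees $j\ge4$ contribute $O(k^{-2})$ in mean square to each integral.

For degree two, write $f_2(R,\omega)=\omega^\top B(R)\omega$ with $B$ symmetric and traceless. The normalization of $f$ gives $\mathbf E_x\|B\|_F^2\le k(k+2)/2$. The difference equals $\mathbf E_x\operatorname{tr}[U^\top BU(\bar h\bar h^\top/k-\Sigma)]$. By Schur orthogonality on traceless symmetric matrices and (A.1), its mean square is
$$\frac{2}{(k-1)(k+2)\,k^2}\sum_{i,j}\|\operatorname{Cov}_x(B_{ij},\bar h\bar h^\top)\|_F^2\le\frac C{k^2}.\qquad∎$$

**Proof of Theorem 3.3.** The even part of $F(Uh)$ is orthogonal to every odd function of $x$, so deleting it cannot lower the memory. We may thus assume that $F$ is odd.

*Step 1: normalization.* We whiten $F$ with a regularized scatter estimator of the type in [22]. Fix $\eta>0$, and define $\varrho$ by $\varrho(0)=0$ and $\varrho'(t)=\min(1,k^{3/2}/t)$. The function
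$$Q\mapsto\int\varrho(F^\top QF)\,d\mu+\eta\operatorname{tr}Q-\log\det Q$$
is $C^1$ and coercive on positive definite matrices. Let $Q$ be a minimizer. Put $g=\varrho'(F^\top QF)^{1/2}\le1$ and $\tilde F=g\,Q^{1/2}F$, which is odd. Then
$$\int\tilde F\tilde F^\top d\mu+\eta Q=I,\qquad|\tilde F|^2\le k^{3/2},\qquad\mu(g<1)\le p\,k^{-3/2}.\tag{B.2}$$
The first identity is the stationarity condition. It gives $\int|\tilde F|^2d\mu\le p$, and the last bound follows because $|\tilde F|^2=k^{3/2}$ wherever $g<1$.

From now on $F$, $\tilde F$ and $g$ are evaluated at $Uh$ under $\mathbf E_x$. Let
$$T=\mathbf E_x\tilde F\tilde F^\top+\eta Q,\qquad D=\mathbf E_x\tilde F\tilde F^\top-\int\tilde F\tilde F^\top d\mu_U .$$
Since $\mu_U\ge c_0\mu$, we have $T\succeq c_0I+D$. So $T$ has at most $4\|D\|_F^2/c_0^2$ eigenvalues below $c_0/2$. Lemma B.1(b), applied to each entry, gives
$$\mathbf E_U\|D\|_F^2\le Ck^{-2}\int|\tilde F|^4d\mu\le Cp/\sqrt k .$$

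*Step 2: the linear part.* Lemma B.1(a) gives a deterministic $\Lambda\in\mathbb R^{p\times k}$ with
$$\mathbf E_U\|\mathbf E_x(\tilde F-\Lambda Uh)y^\top\|_F^2\le Cp/k .$$
Choose $\Pi_0$ with $\min(p,k)$ orthonormal rows whose span contains the rows of $\Lambda$. Let $\hat x=\Gamma h$ be the $L^2$ projection of $x$ onto the coordinates of $\Pi_0Uh$, and put $z=x-\hat x$. Both $\hat x$ and $z$ have covariance at most $I$, and hence $\|\Gamma\|\le\sqrt K$.

Thus $z$ is a bounded linear image of $y$ and is uncorrelated with $\Lambda Uh$. The matrix $N=\mathbf E_x\tilde Fz^\top$ therefore satisfies $\mathbf E_U\|N\|_F^2\le Cp/k$. Also $\|T^{-1/2}N\|\le1$ by Cauchy–Schwarz. Splitting the spectrum of $T$ at $c_0/2$, we get
$$\mathbf E_U\|T^{-1/2}N\|_F^2\le C\,\mathbf E_U\big(\|D\|_F^2+\|N\|_F^2\big)\le Cp/\sqrt k.\tag{B.3}$$

*Step 3: conclusion.* For a vector-valued $a\in L^2$, define the seminorm
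$$[a]_\eta=\|(\mathbf E_xFF^\top+\eta)^{-1/2}\,\mathbf E_xFa^\top\|_F\le\|a\|_{L^2}.$$
Decompose $x=\hat x+(1-g)z+gz$. Since $\mathbf E_xFF^\top\succeq\mathbf E_xg^2FF^\top$,
$$[x]_\eta\le\|\hat x\|_{L^2}+\|(1-g)z\|_{L^2}+\|T^{-1/2}N\|_F .$$
We have $|z|\le C|y|$, and $|y|^2\le Ck$ up to exponential tails. By (B.2), $\mathbf E_U\|(1-g)z\|_{L^2}^2\le Cp/\sqrt k$. Moreover $\|\hat x\|_{L^2}^2=d\,\mathcal M(\Pi_0Uh)\le d$, and $\Pi_0U$ has the law of $\Pi U$. Squaring and using (B.3) gives
$$\mathbf E_U[x]_\eta^2/d\le\mathbf E_U\mathcal M(\Pi Uh)+Cp^{1/2}k^{-3/4}.$$
As $\eta\downarrow0$, the quantity $[x]_\eta^2/d$ increases to $\mathcal M(F(Uh))$. Monotone convergence finishes the proof. ∎

## Appendix C. Analysis of the recursion

Set $m_0(1)=1$. By induction, $u_L$ is smooth and convex on $[0,m_{L-1}(1))$ and tends to infinity at the right endpoint. Moreover $u_L'\ge u_{L-1}'\ge1/\gamma$. Since $t_\ell\ge t_0\ge u_0$, the increments $w_\ell=b_\ell t_{\ell-1}$ and the $u_\ell$ satisfy, for $m>0$,
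$$\frac{w_{\ell+1}}{w_\ell}=\frac{b_{\ell+1}}{b_\ell}\,\frac1{1-u_\ell},\qquad u_\ell\ge\frac{A_\ell m}\gamma.\tag{C.1}$$

### C.1 The coefficients

Let $\nu(r)=\tau(r)/(r\kappa(r)^2)$. Induction gives $A_\ell=v(r_\ell)/S_\ell=\prod_{j\le\ell}(1+\nu(r_j))$ and $b_\ell=\nu(r_\ell)A_{\ell-1}$. As $r\to0$, dominated convergence gives constants $c_1,c_2>0$ with
$$\nu(r)\sim c_1r^{q-1},\qquad r-v(r)\sim c_2r^{(q+1)/2},\qquad1-\kappa(r)=O(r^{(q-1)/2}).$$
Also $v$ is increasing, and $v(r)/r$ decreases strictly from $1$ to $0$. Hence $\beta=\lim b_{\ell+1}/b_\ell$ exists, and there are three cases.

- If $\Delta<1$, then $r_\ell\le\Delta_1\Delta^{\ell-1}$ and $r_{\ell+1}/r_\ell\to\Delta$. So $A<\infty$, $\prod_\ell\kappa_\ell>0$ and $\beta=\Delta^{q-1}$.
- If $\Delta=1$, the increments of $r_\ell^{-(q-1)/2}$ have a positive limit. So $A<\infty$, $b_\ell\asymp\ell^{-2}$ and $\beta=1$.
- If $\Delta>1$, then $r_\ell\to r_*$. So $A_\ell$ grows geometrically, and $\beta=1+\nu(r_*)=1/(\Delta\kappa(r_*)^2)>1$.

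In all cases $s_*=(1-\beta)_+$.

### C.2 Proof of Theorem 3.2

(a) Let $m_*=m_\infty(1)<1$. The recursion runs forever exactly when $m\le m_*$. On $[0,m_*]$ its increments are dominated by their values at $m_*$. Hence $u_\ell$ converges uniformly there to a continuous, strictly increasing function $u_\infty$. The increments are summable, so the ratio test and (C.1) give $u_\infty\le s_*$.

We claim that $u_\infty(m_*)=s_*$. Suppose instead that $u_\infty(m_*)<s<s_*$. Choose $\vartheta<1$ and $j$ such that $b_{\ell+1}/b_\ell\le\vartheta(1-s)$ for $\ell\ge j$, and such that
$$u_{j-1}+w_j/(1-\vartheta)<s\quad\text{at }m=m_* .$$
By continuity this inequality also holds at some $m>m_*$. For that $m$, induction with (C.1) gives $u_\ell<s$ and $w_{\ell+1}\le\vartheta w_\ell$ for all $\ell\ge j$. The recursion then runs forever, a contradiction.

It follows that $m_*>0$ and
$$m_\infty(s)=u_\infty^{-1}\big(\min(s,s_*)\big).$$
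Since $t_0>u_0$, we have $s_*>Am_*/\gamma$, which is the stated upper bound.

For $\Delta_1\le1$ we have $b_\ell\le C\Delta_1^{q-1}\beta^\ell$. Fix $s<s_*$ and $m<\min(1,\gamma s)$. For small $\Delta_1$, induction gives
$$u_\ell\le\frac m\gamma+Ct_0\Delta_1^{q-1}\sum_{j\ge1}\Big(\frac\beta{1-s}\Big)^j<s\quad\text{for all }\ell .$$
So $m_*\ge m$, which proves the limit as $\Delta_1\to0$.

(b) Take $m=z\gamma\log L/(AL)$ with $z>0$ fixed and $L$ large.

Suppose $z<z_1<z_2<1$. If $u_j\le z_1\log L/L$ for all $j<\ell\le L$, then $t_j\le t_0L^{z_2j/L}$ for these $j$. Hence
$$u_\ell\le u_0+t_0\sum_{j\le L}b_jL^{z_2j/L}.$$
The terms with $j\le L/\log^2L$ sum to $A-1+o(1)$. The others sum to $O(L^{z_2-1}\log^2L)=o(1)$. Thus $u_\ell\le(z+o(1))\log L/L$, and the induction closes. In particular $u_L<s$, so $m_L(s)>m$.

Now suppose $z>1$ and $m\le m_L(s)$. Choose $\delta,\eta>0$ with $z(1-2\delta)>1+\eta$. We have $\log t_\ell\ge\log t_0+\sum_{1\le j\le\ell}u_j$. By (C.1), $t_\ell\ge L^\eta$ for $(1-2\delta)L\le\ell<L$. Since $b_\ell\ge cL^{-2}$, this gives $u_\ell\ge c'L^{\eta-1}$ for $\ell\ge(1-\delta)L$. Then $t_{L-1}\ge\exp(c''L^\eta)$ and $u_L>1$, a contradiction.

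(c) By (C.1), $m_L(s)\le\gamma/A_L$. Conversely, take $m=\delta\gamma/A_L$ with $\delta$ a small constant, so that $t_0\le2\delta/A_L$. If $t_j\le2\delta/A_L$ for $j<\ell\le L$, then $u_j\le2\delta A_j/A_L$ for $j\le\ell$. By geometric growth these sum to at most $C\delta$. Hence $t_\ell\le t_0e^{2C\delta}\le2\delta/A_L$. The induction closes and gives $u_L\le2\delta<s$. ∎

## Appendix D. Uniformity in the depth

### D.1 Later layers do not increase the memory

Fix $J\ge1$. By Lemma A.1, with probability tending to one $h_J$ satisfies the hypotheses of Theorem 3.3, with $K$ depending on $J$. Replacing $W_{J+1}$ by $W_{J+1}U$ does not change the law of the network. Condition on the weights, and let $F$ consist of layers $J+1,\dots,L$, restricted to the first $\lfloor sk\rfloor$ outputs. Theorem 3.3 and Proposition A.2(ii) give
$$\limsup_{d\to\infty}\ \sup_{L>J}\mathbf E\,\mathcal M_L(s)\le m_J(s).\tag{D.1}$$

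### D.2 Later layers lose little below the effective width

**Proposition D.1.** Let $\Delta<1$ and $0<s<s_*$. There are $C$ and $\vartheta<1$ such that for every $J\ge2$,
$$\limsup_{d\to\infty}\ \sup_{L>J}\mathbf E\,\big(m_J(s)-\mathcal M_L(s)\big)_+\le C\vartheta^J .$$

*Proof.* Choose $\varepsilon>0$ such that $\vartheta^2:=(1+\varepsilon)^3\Delta^{q-1}/(1-s)<1$. The constants below do not depend on $\ell$, $J$, $L$ or $k$.

*Step 1: pulling the readout back.* Let $p=\lfloor sk\rfloor$, and let $\Pi_L$ select the first $p$ coordinates. For $\ell=L,\dots,2$, take the polar decomposition
$$\Pi_\ell W_\ell=T_\ell\Pi_{\ell-1},$$
where $T_\ell$ is $p\times p$ positive definite and $\Pi_{\ell-1}$ has orthonormal rows. The matrix $\Pi_\ell$ depends only on the layers after $\ell$. Given those layers, $\Pi_\ell W_\ell$ has i.i.d. Gaussian entries. So the matrices $kT_\ell^2/\Delta$ are independent standard Wishart matrices with $k$ degrees of freedom.

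Put $B_1=I$, $B_\ell=T_2^{-1}\cdots T_\ell^{-1}$ and $Y_\ell=B_\ell\Pi_\ell h_\ell$. Then $Y_L$ is a linear function of the neurons being read, and
$$Y_\ell-Y_{\ell-1}=B_\ell\Pi_\ell e_\ell,\qquad e_\ell=h_\ell-W_\ell h_{\ell-1}.$$
Let $H_\ell=B_\ell^\top B_\ell$. Since $\|\mathbf E_xe_\ell e_\ell^\top\|_F^2=\mathbf E_{x,x'}(e_\ell^\top e_\ell')^2$, Cauchy–Schwarz gives
$$\mathbf E|Y_\ell-Y_{\ell-1}|^2\le\big(\mathbf E\operatorname{tr}H_\ell^2\big)^{1/2}\big(\mathbf E(e_\ell^\top e_\ell')^2\big)^{1/2}.\tag{D.2}$$
This step needs no independence between $B_\ell$ and $e_\ell$.

*Step 2: growth of the readout.* Let $V=T_\ell^{-2}$ and $j=k-p$. The inverse Wishart moments are [23]
$$\mathbf EV_{ab}V_{ce}=\frac{k^2}{\Delta^2}\,\frac{(j-2)\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}}{j(j-1)(j-3)} .$$
We have $\operatorname{tr}H_\ell=\operatorname{tr}H_{\ell-1}V$ and $\operatorname{tr}H_\ell^2=\operatorname{tr}(H_{\ell-1}V)^2$, with $V$ independent of $H_{\ell-1}$. Put $P_\ell=\mathbf E\operatorname{tr}H_\ell^2/k$ and $Q_\ell=\mathbf E(\operatorname{tr}H_\ell)^2/k^2$. Then
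$$P_\ell\le\frac{1+C/k}{\Delta^2(1-s)^2}P_{\ell-1}+CQ_{\ell-1},\qquad Q_\ell\le\frac{1+C/k}{\Delta^2(1-s)^2}Q_{\ell-1}+\frac C{k^2}P_{\ell-1}.$$
Take $\delta$ small and then $k$ large. The combination $\delta P_\ell+Q_\ell$ then grows by a factor of at most $(1+\varepsilon)^2/(\Delta(1-s))^2$ per layer. Therefore
$$\mathbf E\operatorname{tr}H_\ell^2\le Ck\Big(\frac{1+\varepsilon}{\Delta(1-s)}\Big)^{2\ell}.\tag{D.3}$$

*Step 3: decay of the noise.* Let $\chi_\ell$ be the cosine between $h_\ell$ and $h_\ell'$. We first show that, averaging over inputs and weights,
$$\|\chi_\ell\|_{L^4}\le C(\ell+1)/\sqrt k.\tag{D.4}$$
For every $\rho>0$, concavity and monotonicity give
$$\sigma(\rho)\mathbf 1_{|Z|\ge1}\le|\sigma(\rho Z)|\le\sigma(\rho)\max(1,|Z|).$$
So all moments of $\sigma(\rho Z)/\|\sigma(\rho Z)\|_{L^2}$ are bounded uniformly in $\rho$.

Condition on $h_{\ell-1}$ and $h_{\ell-1}'$, and normalize the coordinates of $h_\ell$ and $h_\ell'$ in this way. This gives $k$ i.i.d. centred pairs $(X_i,X_i')$, with $|\mathbf EX_iX_i'|\le|\chi_{\ell-1}|$ by Mehler's bound. Let $a,a',b$ be the empirical means of $X_i^2$, $X_i'^2$ and $X_iX_i'$. Then $b=\chi_\ell\sqrt{aa'}$ and $|\chi_\ell|\le1$, so $|\chi_\ell-b|\le|1-aa'|$. The moment bounds now give $\|\chi_\ell\|_{L^4}\le\|\chi_{\ell-1}\|_{L^4}+C/\sqrt k$, which proves (D.4).

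Next put $\rho^2=\Delta|h_{\ell-1}|^2/k$. Under the same conditioning, $e_\ell^\top e_\ell'$ is a sum of $k$ i.i.d. terms. Each has mean at most $C|\chi_{\ell-1}|(\rho\rho')^q$ in absolute value, and second moment at most $C(\rho\rho')^{2q}$. Hence
$$\mathbf E(e_\ell^\top e_\ell')^2\le Ck\,(\mathbf E\rho^{8q})^{1/2}\big(1+k\|\chi_{\ell-1}\|_{L^4}^2\big).$$
Since $|h_i|\le|W_ih_{i-1}|$, chi-square moments give $\mathbf E\rho^{8q}\le C(\Delta^{4q}(1+C/k))^\ell$. For large $k$ we obtain
$$\mathbf E(e_\ell^\top e_\ell')^2\le Ck\ell^2\big((1+\varepsilon)\Delta^q\big)^{2\ell}.$$
Together with (D.2) and (D.3), this yields $\mathbf E|Y_\ell-Y_{\ell-1}|^2\le Ck\vartheta^{2\ell}$. Summing over layers,
$$\big(\mathbf E|Y_L-Y_J|^2\big)^{1/2}\le C\sqrt k\,\vartheta^J.\tag{D.5}$$

*Step 4: decoding.* We have $B_J\Pi_JW_J\cdots W_2=\Pi_1$. Keeping only the first layer's noise in $\Omega_J^{\rm lin}$ gives
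$$B_J\Pi_J\Omega_J^{\rm lin}\Pi_J^\top B_J^\top\succeq2c_*I,\qquad2c_*=\tau_1\prod_{\ell\ge2}\kappa_\ell^2>0 .$$
For fixed $J$, the law of $B_J$ does not depend on $L$, and $\|B_J\|$ is bounded in probability because $s<1$. By Lemma A.1, $\mathbf E_xY_JY_J^\top\succeq c_*I$ with probability tending to one, uniformly in $L$.

On this event, the best linear decoder $\Gamma$ of $x$ from $Y_J$ has $\|\Gamma\|\le c_*^{-1/2}$. Applying the same decoder to $Y_L$ gives
$$\sqrt{1-\mathcal M_L(s)}\le\sqrt{1-\mathcal M(\Pi_Jh_J)}+\Big(\frac{\mathbf E_x|Y_L-Y_J|^2}{c_*d}\Big)^{1/2}.$$
Since $\Pi_J$ is independent of the first $J$ layers, Proposition A.2(ii) gives $\mathcal M(\Pi_Jh_J)\to m_J(s)$, uniformly in $L$. The claim follows from (D.5). ∎

### D.3 Proof of Theorem 3.1

Fix $\varepsilon>0$ and put $X_L=\mathcal M_L(s)-m_\infty(s)$. We claim that for all large $J$,
$$\limsup_{d\to\infty}\ \sup_{L>J}\mathbf E(-X_L)_+\le2\varepsilon .$$
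If $\Delta\ge1$ this is trivial, because $m_\infty=0$. If $\Delta<1$, Theorem 3.2(a) provides $0<s'<\min(s,s_*)$ with $m_\infty(s')\ge m_\infty(s)-\varepsilon$. The claim then follows from Proposition D.1 at $s'$, since $\mathcal M_L(s)\ge\mathcal M_L(s')$ and $m_J\ge m_\infty$.

Enlarge $J$ so that $m_J(s)\le m_\infty(s)+\varepsilon$. By (D.1), $\mathbf EX_L\le\varepsilon+o(1)$ uniformly in $L>J$. Using $|X_L|=X_L+2(-X_L)_+$, we get
$$\sup_{L>J}\mathbf E|\mathcal M_L(s)-m_L(s)|\le6\varepsilon+o(1).$$
The finitely many depths $L\le J$ are covered by Proposition A.2(ii). ∎

## Appendix E. Learning curves

We use [2, Theorem 3.1]. It applies to centred Lipschitz features of Gaussian data in the proportional regime, at fixed $\lambda>0$. In our notation it reads as follows. Let $D_j=\operatorname{tr}\Omega_L^j(\Omega_L+c)^{-j}$, where $c>0$ solves $c(n-D_1)=\lambda k$. Up to an error that vanishes in probability, the test error (including the noise on the test label) is
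$$\frac{1+\varsigma^2-\theta_\star^\top\Phi_L^\top\big[(\Omega_L+c)^{-1}+c(\Omega_L+c)^{-2}\big]\Phi_L\theta_\star}{1-D_2/n}.$$

The quadratic form in $\theta_\star$ concentrates on its normalized trace. The two traces in Proposition A.2(i) are convex in $c$, so their derivatives converge too. Write a dot for $-c\,\partial_c=d/d\log t_L$. We obtain
$$\epsilon_L=\frac{1+\varsigma^2-m-\dot m}{1-\frac\gamma\alpha(u_L-\dot u_L)},\qquad\lambda=\frac{S_L}{t_L}\Big(\frac\alpha\gamma-u_L\Big).\tag{E.1}$$
As $\lambda$ decreases from $\infty$ to $0$, the parameter $m$ increases from $0$ to $m_L(\min(1,\alpha/\gamma))$. By (1),
$$(\log t_L)'=\frac1{m(1-m)}+\sum_{\ell=1}^L\frac{u_\ell'}{1-u_\ell}\ge\frac L\gamma.\tag{E.2}$$
For $m<m_*$, convexity gives $u_L'\le1/(m_*-m)$. Hence
$$0\le\dot m\le\frac\gamma L,\qquad0\le\dot u_L\le\frac{\gamma}{L(m_*-m)}\quad\text{if }m<m_*,\tag{E.3}$$
and the bound on $\dot m$ holds for every $m$.

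**Proof of Theorem 4.1(a).** If $0<m<m_*$ and $u_\infty(m)<\alpha/\gamma$, then $m$ corresponds to some $\lambda>0$ at every depth. By (E.3),
$$\epsilon_L\to\frac{1+\varsigma^2-m}{1-\gamma u_\infty(m)/\alpha}.$$
The value $1+\varsigma^2$ is reached as $\lambda\to\infty$. By continuity, this proves the upper bound.

For the lower bound, note that $u_L-\dot u_L=\lim D_2/k$ is nonnegative and increasing in $m$, and that $m\le m_L(1)\to m_*$. Put $\bar m=\min(m,m_*)$. By (E.3) and the uniform convergence of $u_L$,
$$u_L-\dot u_L\ge u_\infty(\bar m)-o(1),\qquad m+\dot m\le\bar m+o(1),$$
uniformly in $\lambda$. Since $\bar m\le m_*<1$, it follows that
$$\frac1{\epsilon_L}\le\frac{1-\gamma u_\infty(\bar m)/\alpha}{1+\varsigma^2-\bar m}+o(1).$$
This matches the upper bound. It also covers $\Delta\ge1$, where $m_*=0$.

The limit is below $1+\varsigma^2$ exactly when $\alpha>(1+\varsigma^2)\gamma u_\infty(m)/m$ for some $m\in(0,m_*]$. Now
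$$\frac{\gamma u_\infty(m)}m=1+\sum_{\ell\ge1}b_\ell\,\frac{\gamma t_{\ell-1}}m,$$
and each $\gamma t_{\ell-1}/m$ decreases to $1$ as $m\downarrow0$. By dominated convergence, the infimum of this expression is $A$. ∎

**Proof of Theorem 4.1(b).** If $\alpha>\gamma$, then $u_L\to1$ as $\lambda\to0$, and (E.2) gives $\dot m,\dot u_L\to0$. So $\epsilon_L(\alpha,0^+)=(1+\varsigma^2-m_L(1))/(1-\gamma/\alpha)$, which is bounded.

Let $s=\alpha/\gamma<1$. At $m=m_L(s)$, (E.1) and (E.3) give
$$\epsilon_L(\alpha,0^+)=\frac{s\,(1+\varsigma^2-m-\dot m)}{\dot u_L}\asymp\frac1{\dot u_L}=\frac{(\log t_L)'}{u_L'} .$$

If $s<s_*$, then $m\to m_\infty(s)\in(0,m_*)$. The last ratio is at least $cL$ by (E.3). It is at most $CL$ by (E.2), since $u_\ell'\le u_L'$ and $u_\ell\le s$.

If $s>s_*$, we use $u_L'\ge w_L(\log t_{L-1})'$ and $(\log t_L)'=(\log t_{L-1})'+u_L'/(1-s)$. These give
$$\frac1{\dot u_L}\le\frac1{w_L}+\frac1{1-s},$$
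so it remains to bound $w_L$ from below. Fix $s'\in(s_*,s)$. By (C.1), there are $\vartheta<1$ and $\ell_1$ such that $w_\ell\le\vartheta w_{\ell+1}$ whenever $\ell\ge\ell_1$ and $u_\ell\ge s'$. We have $m_L(s)\to m_*$ and $u_{\ell_1}(m_*)\le s_*$. So for large $L$, the first index $j$ with $u_j\ge s'$ exceeds $\ell_1$. Then
$$s-s'\le\sum_{\ell=j}^Lw_\ell\le\frac{w_L}{1-\vartheta}.\qquad∎$$
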